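\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\dist}{\operatorname{dist}}
\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}
\title{A point process on the unit circle with rotated images:\\ a sharp inequality and cluster crystallization at small angles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $n$ points on the unit circle be distributed according to
\[
\frac{1}{Z_n}\prod_{j\neq l}|e^{i\theta_j}-e^{i\alpha}e^{i\theta_l}|^{\beta/2}\prod_{j=1}^n d\theta_j ,\qquad \beta>0 \text{ fixed},
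\]
so that each point is repelled by the rotated images of the others. For $\alpha=0$ this is the circular $\beta$-ensemble. We show that a small rotation turns it into a crystal of clusters.

For every $\alpha\in(0,\pi]$ we prove that $\prod_{j,l=1}^n|z_j-e^{i\alpha}z_l|\le e^{c_*\alpha n^2}$ whenever all $|z_j|\le1$, with the best possible constant $c_*=0.2627\ldots$ For all sufficiently small $\alpha>0$, the equilibrium measures are regular $k$-gons, with $k$ within distance one of $2.1738\ldots/\alpha$. For these angles, except those at which $k$ jumps, we prove that the points form $k$ clusters, we find $Z_n$ up to a factor $1+o(1)$, and we describe the smooth linear statistics up to $o(1)$. The formula for $Z_n$ contains a theta function, and the cluster sizes have discrete Gaussian fluctuations. If $\alpha\to0$ and $n\alpha\to\infty$, the rescaled empirical measure converges to a randomly shifted lattice. We also prove versions of these results for complex $\alpha$.
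\end{abstract}

\section{Introduction}

Let $T$ be an isometry of the unit circle, and let $n$ particles on the circle be repelled by each other's images under $T$. At inverse temperature $\beta>0$, this gives the probability measure
\begin{equation}\label{process}
\frac{1}{Z_n}\prod_{j\neq l}|e^{i\theta_j}-T(e^{i\theta_l})|^{\beta/2}\prod_{j=1}^n d\theta_j,\qquad \theta_1,\dots,\theta_n\in(-\pi,\pi].
\end{equation}
The identity gives the circular $\beta$-ensemble (C$\beta$E), whose points equidistribute. Charlier introduced the cases where $T$ is a reflection \cite{C1} or the antipodal map \cite{C2}, and proved that in both cases the points collapse into a single cluster.

The remaining isometries are the rotations, which connect the C$\beta$E to the antipodal process. How does an equidistributed gas turn into a single cluster along this family? We show that it passes through infinitely many crystalline phases, which accumulate at the C$\beta$E. In the $k$-th phase, the points gather at the vertices of a randomly rotated regular $k$-gon.

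Our arguments also allow $T$ to contract, so we take
\begin{equation}\label{q}
T(z)=qz,\qquad q=e^{i\alpha},\qquad 0<\re\alpha\le\pi,\quad \im\alpha\ge0 .
\end{equation}
Since \eqref{process} is invariant under $q\mapsto\bar q$ and $q\mapsto1/q$, this covers all $q\in\mathbb C\setminus[0,\infty)$. Rotations correspond to real $\alpha$. Throughout, $\beta>0$ is fixed and $\N=\{1,2,\dots\}$.

For a probability measure $\mu$ on $\R/2\pi\Z$, let $\hat\mu_m=\int e^{-im\theta}d\mu$ and
\[
\cE(\mu)=\iint W(\theta-\theta')\,d\mu(\theta)d\mu(\theta'),\qquad W(\theta)=\tfrac12\log|(1-qe^{i\theta})(1-qe^{-i\theta})| .
\]
In terms of the empirical measure $\mu^{(n)}=\frac1n\sum_j\delta_{\theta_j}$, the density of \eqref{process} is
\begin{equation}\label{gibbs}
Z_n^{-1}\,|1-q|^{-\beta n/2}\exp\big(\tfrac{\beta n^2}{2}\cE(\mu^{(n)})\big).
\end{equation}
The equilibrium measures are therefore the maximizers of $\cE$. In \cite{C1,C2} they are evident, because all factors of the density can be maximized at once. This is impossible for rotations by less than $\pi/2$. Moreover, $\cE$ is neither convex nor concave, since the coefficients in
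\begin{equation}\label{Wfourier}
W(\theta)=-\sum_{m\ge1}\frac{\re (q^m)}{m}\cos m\theta
\end{equation}
change sign infinitely often.

By a \emph{regular $k$-gon} we mean a rotation of $\sigma_k=\frac1k\sum_{a=1}^k\delta_{v_a}$, where $v_a=2\pi a/k$. Its energy is $p(k)$, where
\[
p(t)=\frac1t\log|1-e^{it\alpha}|,\qquad t>0 .
\]
Our first theorem says that no measure does better than a polygon with the best real number of vertices.

\begin{theorem}\label{thm:ineq}
Let $\alpha$ be as in \eqref{q}. The function $p$ has a unique maximizer $L\in(0,\infty)$, and
\[
\cE(\mu)\le p(L)\qquad\text{for every probability measure }\mu .
\]
Equality holds if and only if $L\in\N$ and $\mu$ is a regular $L$-gon. Whether or not $L\in\N$, every maximizer of $\cE$ has finite support. If $\alpha$ is real, then
\[
L=\frac{2y_0}{\alpha},\qquad p(L)=c_*\alpha,\qquad c_*=\frac{\cot y_0}{2}=0.2627\ldots,
\]
where $y_0=1.0869\ldots$ is the root of $y\cot y=\log(2\sin y)$ in $(0,\frac\pi2)$.
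\end{theorem}

\begin{remark}
By the maximum principle, it follows that
\[
\prod_{j,l=1}^n|z_j-qz_l|\le e^{p(L)n^2}\qquad\text{whenever }|z_1|,\dots,|z_n|\le1 .
\]
The left side is the modulus of the resultant of $P(z)$ and $P(qz)$, for $P(z)=\prod_j(z-z_j)$. The constant $c_*$ is attained when $\alpha=2y_0/k$ and $k$ divides $n$.
\end{remark}

For most $\alpha$, the number $L$ is not an integer, and the preferred spacing does not fit the circle. The next theorem identifies the maximizers in this situation too, provided that $L$ is large or close to an integer. Put
\[
D_k(\mu)=1-|\hat\mu_k|^2+\sum_{m=1}^{k-1}|\hat\mu_m|^2 ,
\]
which vanishes exactly on the regular $k$-gons. We call $\alpha$ \emph{$k$-crystalline} if there is $c>0$ such that
\begin{equation}\label{stab}
\cE(\mu)\le p(k)-cD_k(\mu)\qquad\text{for every probability measure }\mu .
\end{equation}

\begin{theorem}\label{thm:ground}
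(a) There is $\delta>0$, depending only on $\arg\alpha$, with the following property. If
\begin{equation}\label{hyp}
\dist(L,\N)^2\le\delta L ,
\end{equation}
then the maximizers of $\cE$ are exactly the regular $k$-gons for which $p(k)=\max_{\N}p$. Every such $k$ equals $\lfloor L\rfloor$ or $\lceil L\rceil$. If there is only one such $k$, then $\alpha$ is $k$-crystalline.

(b) Every $\alpha\in(\frac\pi2,\pi]$ is $1$-crystalline, and every $\alpha\in[1,\frac\pi2)$ is $2$-crystalline.
\end{theorem}

\begin{remark}\label{rem:ties}
For fixed $\arg\alpha$, the number $L$ is proportional to $1/|\alpha|$, so \eqref{hyp} holds for all sufficiently small $|\alpha|$. For large $k$, the tie $p(k)=p(k+1)$ occurs at exactly one value of $L\in(k,k+1)$ (see Section \ref{sec:ground}). Condition \eqref{hyp} also holds near each $L=k$. Hence, for every $k\ge1$, there is an open interval of real $k$-crystalline angles.
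\end{remark}

We now return to the random points.

\begin{theorem}\label{thm:prob}
Let $\alpha$ be fixed and $k$-crystalline, and let $\epsilon\in(0,\frac14)$. There is $c>0$ such that, for large $n$, with probability at least $1-e^{-cn^{2\epsilon}}$ one can write
\begin{equation}\label{rep}
\theta_j\equiv\varphi+v_{a_j}+x_j \pmod{2\pi},\qquad \sum_{j=1}^n x_j=0,\qquad \max_j|x_j|\le n^{-\frac12+\epsilon},
\end{equation}
with $\varphi\in[0,\frac{2\pi}{k})$ and $a_j\in\{1,\dots,k\}$.
\end{theorem}

For large $n$ the representation \eqref{rep} is unique. Let
\[
n_a=\#\{j:a_j=a\},\qquad \nu_a=n_a-\frac nk,\qquad S_a=\sum_{j:a_j=a}x_j .
\]
Then $S$ lies in $H=\{w\in\R^k:\sum_a w_a=0\}$, and $\nu$ lies in $H_n=H\cap(\Z-\frac nk)^k$. Define
\begin{gather*}
V=W*\sigma_k-p(k),\qquad \lambda=-V''(0),\qquad\lambda_4=V''''(0),\\
\cQ(\nu,S)=k\lambda|S|^2-\sum_{a,b=1}^k\big(\nu_a\nu_bW+2S_a\nu_bW'-S_aS_bW''\big)(v_a-v_b),\\
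\Theta_n=\sum_{\nu\in H_n}\int_H e^{-\frac\beta2\cQ(\nu,S)}dS .
\end{gather*}
Here $dS$ is the Euclidean measure on $H$, and $\Theta_n=1$ if $k=1$.

\begin{theorem}\label{thm:asymp}
Let $\alpha$ be fixed and $k$-crystalline. Then $\lambda>0$, the form $\cQ$ is positive definite on $H\times H$, and the following hold as $n\to\infty$.
\begin{itemize}
\item[(a)] The partition function satisfies
\[
Z_n=(1+o(1))\frac{|1-q^k|^{\frac{\beta n^2}{2k}}}{|1-q|^{\frac{\beta n}{2}}}\,k^n\Big(\frac{2\pi}{\beta\lambda n}\Big)^{\frac{n-k}{2}}\Big(\frac kn\Big)^{k-\frac32}(2\pi)^{\frac{3-k}{2}}e^{\frac{\lambda_4}{4\beta\lambda^2}}\,\Theta_n .
\]
\item[(b)] Along each residue class of $n$ modulo $k$, the triple $(\varphi,\nu,S)$ converges in law. In the limit, $\varphi$ is uniform on $[0,\frac{2\pi}k)$ and independent of $(\nu,S)$, which has density $\Theta_n^{-1}e^{-\frac\beta2\cQ}$ on $H_n\times H$.
\item[(c)] If $g$ is $2\pi$-periodic and $C^2$, then, with an error tending to $0$ in probability,
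\[
\sum_{j=1}^n g(\theta_j)=\frac nk\sum_{a=1}^k g(\varphi+v_a)+\sum_{a=1}^k\Big(\nu_ag+S_ag'+\frac{g''}{2k\beta\lambda}\Big)(\varphi+v_a)+o(1).
\]
\end{itemize}
\end{theorem}

\begin{remark}
Integrating out $S$ shows that $\nu$ is asymptotically a discrete Gaussian vector. It also shows that $\Theta_n$ is a constant times a value of a Riemann theta function, whose characteristic depends on $n$ modulo $k$. For real $\alpha$,
\[
\lambda=\frac{k}{4\sin^2(k\alpha/2)},\qquad \frac{\lambda_4}{4\lambda^2}=-\frac k2(2+\cos k\alpha).
\]
At $\alpha=\pi$ and $k=1$, part (a) reduces to the formula for $Z_n$ in \cite{C2}.
\end{remark}

The last theorem shows that local crystalline order appears as soon as the rotation is large compared with the mean spacing $2\pi/n$. It needs no condition on ties.

\begin{theorem}\label{thm:meso}
Let $\alpha=\alpha_n$ have fixed argument, with $\alpha_n\to0$ and $n|\alpha_n|\to\infty$. Then
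\[
\frac Ln\sum_{j=1}^n\sum_{l\in\Z}\delta_{L(\frac{\theta_j}{2\pi}+l)}\ \xrightarrow[n\to\infty]{\mathrm{law}}\ \sum_{l\in\Z}\delta_{U+l}
\]
in the vague topology of measures on $\R$, where $U$ is uniform on $[0,1)$.
\end{theorem}

\paragraph{Comparison with earlier work.}
Smooth linear statistics of the C$\beta$E have Gaussian fluctuations of order one \cite{Jo}. In \cite{C1,C2}, the leading fluctuations generically have order $n$ and come from the random position of one cluster. Here this role is played by $\varphi$. The discrete Gaussian term has no counterpart in \cite{C1,C2}. It resembles the fluctuations of the filling fractions in multi-cut $\beta$-ensembles \cite{Sh,BG}, but there the cuts are imposed by an external field, whereas our clusters form spontaneously. Once \eqref{stab} is known, we follow the general plan of \cite{C1}, which goes back to McKay and Wormald \cite{MW}: localize, expand, and decouple the quadratic terms.

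Crystals whose sites carry many particles were predicted by Likos et al.\ \cite{LMGK} for bounded potentials with a partly negative Fourier transform. S\"ut\H{o} \cite{Su} proved that high-density ground states of such potentials are nonuniform, and solved the penetrable sphere model. The closest result that we know is due to Edwin \cite{Ed}. He proved that a lattice of clusters is a ground state on the line for $(1+x^s)^{-1}$, with $s>2$ an even integer, at suitable densities. His proof uses the linear programming method of Cohn and Kumar \cite{CK}, with a band-limited interpolating function of Beurling--Selberg type (see \cite{Va}, and \cite{CV} for the logarithm).

The auxiliary function behind Theorem \ref{thm:ineq} is of the same type. The first new ingredient is a contour on which both of its required sign conditions become evident. The second is an argument that counts clusters. It gives exact maximizers on the circle when the bound of Theorem \ref{thm:ineq} is not attained.

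\paragraph{Concluding remarks and open problems.}
\begin{itemize}
\item \textbf{Intermediate angles.} Our $\delta$ comes from compactness and is not explicit. For real $\alpha$, the maximizers remain undetermined on finitely many intervals in $(0,1)$, bounded away from $0$. We conjecture that $\max\cE=\max_\N p$ for every $\alpha$ in \eqref{q}. The maximizers are not always polygons: at $\alpha=\pi/2$, every probability measure on two antipodal points is one.
\item \textbf{Microscopic angles.} The regime $n|\alpha|=\bigO(1)$, in which the crystal should melt into the C$\beta$E, is not treated here.
\end{itemize}

\paragraph{Outline.}
Section \ref{sec:prelim} introduces a quantity $X_\kappa(\mu)$ that measures how far $\mu$ is from a lattice with $\kappa$ sites per turn. In Section \ref{sec:energy} we show that $p(L)-\cE(\mu)$ controls $X_L(\mu)$. A near-maximizer therefore has a well-defined number $N$ of clusters, and repeating the computation with $\kappa=N$ gives $\cE(\mu)\le p(N)$. Sections \ref{sec:laplace} and \ref{sec:meso} contain the probabilistic arguments. The letters $c,C$ denote positive constants that may change from line to line.

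\section{Preliminaries}\label{sec:prelim}

The constants in this section are absolute. We write $\hat F(s)=\int_\R F(x)e^{-2\pi isx}dx$. Given $\mu$ and a real $\kappa>0$, we unfold $\mu$ into the $\kappa$-periodic measure
\[
\xi=\xi_{\mu,\kappa}=\kappa\int\sum_{l\in\Z}\delta_{\kappa(\frac\theta{2\pi}+l)}\,d\mu(\theta)
\]
on $\R$, which has mass $\kappa$ per period. Set
\[
\langle F\rangle=\int_{[0,\kappa)}F*\xi\,d\xi=\kappa^2\iint\sum_{l\in\Z}F\big(\kappa(\tfrac{\theta-\theta'}{2\pi}+l)\big)\,d\mu(\theta)d\mu(\theta').
\]
If $F$ is continuous and $\bigO(x^{-2})$, and $\hat F$ has compact support, then Poisson summation gives
\begin{equation}\label{poisson}
F*\xi(x)=\sum_{m\in\Z}\hat F(\tfrac m\kappa)\hat\mu_me^{2\pi imx/\kappa},\qquad \langle F\rangle=\kappa\sum_{m\in\Z}\hat F(\tfrac m\kappa)|\hat\mu_m|^2 .
\end{equation}
A \emph{comb} is a measure $\sum_{l\in\Z}\delta_{t+l}$ with $t\in\R$. Note that $\xi_{\mu,\kappa}$ is a comb if and only if $\kappa\in\N$ and $\mu$ is a regular $\kappa$-gon. Define
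\[
X_\kappa(\mu)=\langle G\rangle+\kappa\sum_{0<m<\kappa}\Big(1-\frac m\kappa\Big)^3|\hat\mu_m|^2,\qquad G(x)=\frac{\sin^2\pi x}{(1+x^2)^2}.
\]
Fix a real even Schwartz function $\phi$ with $\hat\phi\in C_c^\infty(-1,1)$ and $\sum_{m\in\Z}\hat\phi(\cdot+m)=1$. Then $\hat\phi(0)=\phi(0)=1$, and $\phi$ vanishes at the nonzero integers. By \eqref{poisson} and Parseval's identity,
\begin{equation}\label{sob}
\int_0^\kappa\big(f^2+f'^2\big)dx\le CX_\kappa(\mu),\qquad f=\phi*\xi-1 .
\end{equation}

\begin{lemma}\label{lem:compact}
For a positive measure $\xi$ on $\R$, let
\[
A(\xi)=\int\frac{d\xi}{1+x^2},\qquad Y(\xi)=\int\frac{G*\xi}{1+x^2}\,d\xi+\int\frac{(\phi*\xi-1)^2}{1+x^2}\,dx .
\]
If $A(\xi_i)$ is bounded and $Y(\xi_i)\to0$, then a subsequence of $(\xi_i)$ converges vaguely to a comb. In particular, $X_\kappa(\mu)=0$ if and only if $\xi_{\mu,\kappa}$ is a comb.
\end{lemma}

\begin{proof}
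Let $\xi$ be a vague limit point. By lower semicontinuity, $G(x-x')=0$ for all $x,x'$ in its support, so the support lies in some $t+\Z$. The bound on $A(\xi_i)$ and the decay of $\phi$ give $\phi*\xi_i\to\phi*\xi$ pointwise along the subsequence. By Fatou's lemma and continuity, $\phi*\xi\equiv1$. Evaluating at $t+l$ gives $\xi(\{t+l\})=1$. For the last claim, $X_\kappa(\mu)=0$ implies $Y(\xi_{\mu,\kappa})=0$ by \eqref{sob}, and the converse is immediate.
\end{proof}

Let $0<\eta\le\frac1{100}$. We say that a $\kappa$-periodic measure $\xi$ is \emph{$\eta$-regular with $N$ sites} if there are points $t_a$, $a\in\Z$, with $t_{a+N}=t_a+\kappa$ and
\[
|t_{a+1}-t_a-1|\le\eta,\qquad \big|\xi([t_a-\eta,t_a+\eta])-1\big|\le\eta,\qquad \xi\big((t_a+\eta,t_{a+1}-\eta)\big)\le\eta .
\]
Summing the first inequality gives $|N/\kappa-1|\le2\eta$.

\begin{lemma}\label{lem:regular}
For every $\eta$ there is $\varepsilon>0$ such that, if $\kappa\ge\frac12$ and $X_\kappa(\mu)\le\varepsilon$, then $\xi_{\mu,\kappa}$ is $\eta$-regular with $N$ sites for some $N\in\N$.
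\end{lemma}

\begin{proof}
Take a Schwartz function $F\ge1_{[-1,1]}$ with $\hat F$ supported in $[-\frac12,\frac12]$, for instance $2\phi(x/R)^2$ with $R$ large. By \eqref{poisson} and Cauchy--Schwarz, $F*\xi\le C+C\sqrt{X_\kappa(\mu)}$. So, for $\varepsilon\le1$, every translate of $\xi$ has $A\le C$. By \eqref{sob}, it also has $Y\le C\varepsilon$.

Let $\eta'=\eta/4$. Lemma \ref{lem:compact} and an argument by contradiction give the following when $\varepsilon$ is small. For each interval $I$ of length $10$ there is $t$ such that the closed $\eta'$-neighborhood of each point of $I\cap(t+\Z)$ has mass within $\eta'$ of $1$, and the points of $I$ at distance more than $\eta'$ from $t+\Z$ have total mass at most $\eta'$.

The set $B=\{x:\xi([x-\eta',x+\eta'])\ge\frac12\}$ is closed and $\kappa$-periodic. Away from the ends of $I$, it contains $t+\Z$ and lies within $2\eta'$ of it. Enumerate in increasing order the points $x\in B$ with $B\cap[x-\frac12,x)=\emptyset$. They form a $\kappa$-periodic set, with exactly one point near each site of each local lattice $t+\Z$, and they have the required properties.
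\end{proof}

The next lemma uses that the number of sites equals the period. This cancels the term that is linear in the masses of the clusters.

\begin{lemma}\label{lem:count}
Let $\chi=1_{[-\frac14,\frac14]}$. If $\xi=\xi_{\mu,N}$ is $\frac1{100}$-regular with $N$ sites, then
\[
|\langle\chi\rangle-N|\le CX_N(\mu).
\]
\end{lemma}

\begin{proof}
By regularity, unit intervals have mass at most $C$. Let $I_a=[t_a-\frac18,t_a+\frac18]$ and $w_a=\xi(I_a)\ge0.99$. Let $\xi^{\rm out}$ be the restriction of $\xi$ to the complement of $\bigcup_aI_a$, and let $\omega$ be its mass per period.

A point $x\notin\bigcup_aI_a$ has distance between $\frac18$ and $0.51$ from the nearest $t_a$, so $G*\xi(x)\ge c$. Hence $\omega\le C\langle G\rangle$. On $I_a$ we have $\chi*\xi=w_a+\chi*\xi^{\rm out}$. Since $\sum_{a=1}^Nw_a=N-\omega$, this gives
\[
\langle\chi\rangle-N=\sum_{a=1}^Nw_a^2-N+\bigO(\omega)=\sum_{a=1}^N(w_a-1)^2+\bigO(\omega).
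\]
To bound the last sum, let $f$ be as in \eqref{sob} and write, on $I_a$,
\begin{equation}\label{wa}
w_a-1=f+(\chi-\phi)*\xi-\chi*\xi^{\rm out}.
\end{equation}
First, $\sup_{I_a}f^2\le C\int_{I_a}(f^2+f'^2)dx$. Second, $\chi-\phi$ vanishes on $\Z$, so $|\chi-\phi|\le C\sqrt G/(1+x^2)$. Cauchy--Schwarz then gives $((\chi-\phi)*\xi)^2\le C\,G*\xi$. Third, $(\chi*\xi^{\rm out})^2\le C\chi*\xi^{\rm out}$. Now square \eqref{wa}, integrate over $I_a$ against $\xi$, and sum over $a$. By \eqref{sob},
\[
\sum_{a=1}^N(w_a-1)^2\le CX_N(\mu)+C\langle G\rangle+C\omega\le CX_N(\mu).\qedhere
\]
\end{proof}

\section{Proof of Theorems \ref{thm:ineq} and \ref{thm:ground}}\label{sec:energy}

\subsection{An identity for the energy}

Let $\cS=\{u:0<\re u<\frac\pi2,\ \im u>0\}$ and $\cS_0=\cS\cup(0,\frac\pi2)$. For $y\in\cS_0$, $x\in\R$ and $0\le t<1$, define
\begin{align*}
\Phi(y)&=\int_y^{i\infty}\frac{u\,du}{\sin^2u}=y(\cot y+i)-\log(1-e^{2iy}),\\
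h_y(x)&=\re\int_y^{i\infty}\frac{1}{u^2-\pi^2x^2}\,\frac{u\,du}{\sin^2u},\qquad G_y(x)=h_y(x)\sin^2\pi x,\\
b_y(t)&=\re\int_y^{i\infty}\frac{\sin2tu}{2u}\,\frac{u\,du}{\sin^2u}.
\end{align*}
The paths run to infinity inside $\cS$. The integrands decay exponentially there, so the choice of path is irrelevant. If $y=\pi|x|$, we set $h_y(x)=+\infty$. Near such a point, subtracting the pole at $u=\pi|x|$ shows that
\[
h_y(x)=-\frac{\log\big|y-\pi|x|\big|}{2\sin^2\pi x}+\bigO(1).
\]
Thus $(y,x)\mapsto h_y(x)$ is continuous from $\cS_0\times\R$ to $(-\infty,+\infty]$.

\begin{lemma}\label{lem:identity}
Let $\kappa>0$, and let $\alpha$ be any complex number with $y=\kappa\alpha/2\in\cS_0$. For every $\mu$,
\begin{equation}\label{identity}
\kappa^2\big(p(\kappa)-\cE(\mu)\big)=\langle G_y\rangle+2\kappa\sum_{0<m<\kappa}b_y\big(1-\tfrac m\kappa\big)|\hat\mu_m|^2 .
\end{equation}
\end{lemma}

\begin{proof}
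For $u\in\cS$, the Fourier transform of $x\mapsto u/(u^2-\pi^2x^2)$ is $-ie^{2iu|s|}$. Since $4\sin^2\pi x=2-e^{2\pi ix}-e^{-2\pi ix}$, the transform of $\frac{u\sin^2\pi x}{(u^2-\pi^2x^2)\sin^2u}$ is
\[
\frac{-i}{4\sin^2u}\big(2e^{2iu|s|}-e^{2iu|s-1|}-e^{2iu|s+1|}\big)=-ie^{2iu|s|}-\frac{\sin(2u(1-|s|)_+)}{2\sin^2u}.
\]
At $s=0$ this equals $-i-\cot u=-\frac{d}{du}\log(1-e^{2iu})$. Suppose first that $\im y>0$. Integrating along the vertical ray from $y$ and taking real parts, we get
\[
\hat G_y(0)=\log|1-e^{2iy}|,\qquad \hat G_y(s)=\frac{\re e^{2iy|s|}}{2|s|}-b_y\big((1-|s|)_+\big)\quad(s\ne0).
\]
Poisson summation and \eqref{Wfourier} now give
\begin{equation}\label{pointwise}
p(\kappa)-W(\theta)=\sum_{l\in\Z}G_y\big(\kappa(\tfrac\theta{2\pi}+l)\big)+\frac2\kappa\sum_{0<m<\kappa}b_y\big(1-\tfrac m\kappa\big)\cos m\theta .
\end{equation}
For $|x|\ge1$ we have $|G_y(x)|\le Cx^{-2}$, locally uniformly in $y\in\cS_0$. Letting $\im y\downarrow0$ therefore extends \eqref{pointwise} to real $y$, with both sides equal to $+\infty$ at $\theta\equiv\pm\alpha$. Integrating \eqref{pointwise} against $\mu\otimes\mu$ gives \eqref{identity}.
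\end{proof}

\subsection{The contour, and proof of Theorem \ref{thm:ineq}}

Differentiation gives $\kappa^2p'(\kappa)=\re\Phi(\kappa\alpha/2)$. The optimal $y$ should therefore satisfy $\re\Phi(y)=0$. We use this same level curve as the path of integration.

\begin{lemma}\label{lem:curve}
There is a smooth curve $u(\tau)$, $0<\tau\le\frac\pi2$, with $\Phi(u(\tau))=i\tau$, such that $u(\frac\pi2)=y_0$, $u(\tau)\in\cS$ for $\tau<\frac\pi2$, and $\im u(\tau)\to\infty$ as $\tau\downarrow0$.
\end{lemma}

\begin{proof}
On the three sides of $\cS$ we have
\begin{gather*}
\Phi(ir)=\int_r^\infty\frac{t\,dt}{\sinh^2t},\qquad \Phi(\tfrac\pi2+ir)=\int_r^\infty\frac{\frac{i\pi}2-t}{\cosh^2t}\,dt,\\
\Phi(y)=y\cot y-\log(2\sin y)+\tfrac{i\pi}2\qquad(0<y\le\tfrac\pi2).
\end{gather*}
Also $\Phi\to0$ at infinity, while near $0$ we have $\re\Phi\to+\infty$ and $\im\Phi$ is bounded. So $\im\Phi$ is a bounded harmonic function whose boundary values are nonnegative and not all zero. Hence $\im\Phi>0$ in $\cS$. The formulas also show that $\Phi$ takes no value in $i[0,\frac\pi2)$ on $\partial\cS\setminus\{0\}$.

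The derivative $\Phi'(u)=-u/\sin^2u$ does not vanish on $\overline\cS\setminus\{0\}$. On $(0,\frac\pi2]$, the function $\re\Phi$ decreases from $+\infty$ to $-\log2$, so it has a unique zero $y_0$. Since $\Phi'(y_0)<0$, the local solution of $\Phi(u(\tau))=i\tau$ starting at $y_0$ enters $\cS$ as $\tau$ decreases from $\frac\pi2$. As $\tau$ decreases to any $\tau_1\in(0,\frac\pi2)$, the solution cannot accumulate on $\partial\cS$ or at infinity. It therefore continues past $\tau_1$ by the inverse function theorem. Finally, $\Phi$ has no zero in $\overline\cS\setminus\{0\}$, so $u(\tau)\to\infty$ as $\tau\downarrow0$.
\end{proof}

The argument of $u(\tau)$ takes every value in $[0,\frac\pi2)$. Choose $y_*=u(\tau_*)$ with $\arg y_*=\arg\alpha$, and put $L=2y_*/\alpha>0$. We will see shortly that this $L$ is the maximizer of $p$. In the rest of this section, constants depend only on $\arg\alpha$ unless stated otherwise.

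Along the curve, $u\,du/\sin^2u=-i\,d\tau$. Thus
\[
\re\int_{y_*}^{i\infty}F(u)\frac{u\,du}{\sin^2u}=-\int_0^{\tau_*}\im F(u(\tau))\,d\tau .
\]
Taking $F(u)=(u^2-\pi^2x^2)^{-1}$, and then $F(u)=\frac{\sin2tu}{2u}=\int_0^t\cos(2ru)\,dr$, we obtain
\begin{align*}
h_{y_*}(x)&=\int_0^{\tau_*}\frac{2\,\re u\,\im u}{|u^2-\pi^2x^2|^2}\,d\tau\qquad(\pi|x|\neq y_*),\\
b_{y_*}(t)&=\int_0^{\tau_*}\!\!\int_0^t\sin(2r\re u)\sinh(2r\im u)\,dr\,d\tau .
\end{align*}
Both integrands are positive, because $u=u(\tau)\in\cS$. Keeping only $\tau\in[\tau_*/3,\tau_*/2]$ gives
\begin{equation}\label{positive}
h_{y_*}(x)\ge\frac{c_0}{(1+x^2)^2}\quad(x\in\R),\qquad b_{y_*}(t)\ge c_0t^3\quad(0\le t<1),
\end{equation}
for some $c_0>0$. Lemma \ref{lem:identity} with $\kappa=L$ now yields
\begin{equation}\label{key}
L^2\big(p(L)-\cE(\mu)\big)\ge c_0X_L(\mu).
\end{equation}
Together with Lemma \ref{lem:compact}, this proves $\cE(\mu)\le p(L)$ and identifies the case of equality.

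The restriction $\re\alpha\le\pi$ was not used, so we may apply this result to $t\alpha$ and $\mu=\delta_0$, for any $t>0$. Then $L$ is replaced by $L/t$, and we obtain $tp(t)\le tp(L)$, with equality only if $L/t=1$. So $L$ is the unique maximizer of $p$. For real $\alpha$ we have $y_*=y_0$, and $p(L)=L^{-1}\log(2\sin y_0)=\frac\alpha2\cot y_0$.

It remains to show that a maximizer $\mu$ has finite support. Let $\mu_1,\mu_2$ be its normalized restrictions to small arcs around two distinct points $\theta,\theta'$ of the support. Then $\mu\pm t(\mu_1-\mu_2)$ are probability measures for small $t$.

If $\alpha$ is real, the second variation gives $\cE(\mu_1)+\cE(\mu_2)\le2\iint W\,d\mu_1d\mu_2$. Shrinking the arcs, we get $W(0)\le W(\theta-\theta')$. But $W(x)=\frac12\log|2\cos x-2\cos\alpha|<W(0)$ for $0<|x|\le\alpha$. So the points of the support are more than $\alpha$ apart.

If $|q|<1$, the first variation shows that the real-analytic function $W*\mu$ equals $\cE(\mu)$ on the support. This function has mean zero. On the other hand, $\cE(\mu)\ge p(m)>0$ for any $m$ with $\re q^m\le0$, and such an $m$ exists. So $W*\mu$ is not constant, and the support is finite. \qed

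\subsection{Proof of Theorem \ref{thm:ground}}\label{sec:ground}

\begin{lemma}\label{lem:local}
For every sufficiently small $\eta>0$ there is $\varepsilon_0>0$, depending only on $\eta$ and $\arg\alpha$, with the following property. If $L\ge\frac12$ and $L^2(p(L)-\cE(\mu))\le\varepsilon_0$, then there is $N\in\N$ with $|N/L-1|\le2\eta$ and
\begin{equation}\label{local}
N^2\big(p(N)-\cE(\mu)\big)\ge\tfrac{c_0}{4}X_N(\mu).
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{key} and Lemma \ref{lem:regular}, for small $\varepsilon_0$ the measure $\xi_{\mu,L}$ is $\eta$-regular with some number $N$ of sites, and $|N/L-1|\le2\eta$. The measure $\xi_{\mu,N}$ arises from it by multiplying lengths and masses by $N/L$. It is therefore $\frac1{100}$-regular with $N$ sites when $\eta\le10^{-3}$. From now on, brackets refer to $\xi_{\mu,N}$.

Put $y=N\alpha/2=y_*N/L$, which lies in $\cS_0$ for small $\eta$, and
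\[
\gamma=\re\int_y^{y_*}\frac{u\,du}{\sin^2u}=\bigO(\eta).
\]
For $u$ on the segment $[y,y_*]$ we have $(u^2-\pi^2x^2)^{-1}=-(\pi x)^{-2}+\bigO(x^{-4})$ when $|x|\ge1$, and $\frac{\sin2tu}{2u}=t+\bigO(t^3)$. Hence
\begin{align*}
h_y(x)+\gamma(\pi x)^{-2}&=h_{y_*}(x)+\bigO(\eta x^{-4})\qquad(|x|\ge1),\\
b_y(t)-\gamma t&=b_{y_*}(t)+\bigO(\eta t^3)\qquad(0\le t<1).
\end{align*}
Let $K(x)=\sin^2(\pi x)/(\pi x)^2$. On $[-1,1]$ we have $|K-\chi|\le CG$. On the same interval, \eqref{positive} and the continuity of $h$ give $G_y\ge\frac34c_0G$ for small $\eta$. Altogether, for small $\eta$,
\begin{equation}\label{perturbed}
G_y+\gamma(K-\chi)\ge\tfrac{c_0}2G\ \text{ on }\R,\qquad b_y(t)-\gamma t\ge\tfrac{c_0}2t^3\ \text{ on }[0,1).
\end{equation}
Write $s_m=1-m/N$. Since $\hat K(s)=(1-|s|)_+$, \eqref{poisson} gives
\[
\langle K\rangle=N+2N\sum_{0<m<N}s_m|\hat\mu_m|^2 .
\]
So \eqref{identity} with $\kappa=N$ can be written as
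\begin{align*}
N^2\big(p(N)-\cE(\mu)\big)={}&\langle G_y+\gamma(K-\chi)\rangle+2N\sum_{0<m<N}\big(b_y(s_m)-\gamma s_m\big)|\hat\mu_m|^2\\
&+\gamma\big(\langle\chi\rangle-N\big).
\end{align*}
By \eqref{perturbed} and Lemma \ref{lem:count}, the right side is at least $(\frac{c_0}2-C\eta)X_N(\mu)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ground}(a)]
We have $Lp(t)=\psi(t/L)$, where $\psi(s)=s^{-1}\log|1-e^{2iy_*s}|$ depends only on $\arg\alpha$. This function is real-analytic near its strict maximum at $s=1$. Fix $\eta$ so small that Lemma \ref{lem:local} applies and that $\psi$ is strictly increasing on $[1-2\eta,1]$ and strictly decreasing on $[1,1+2\eta]$. For large $k$, the difference $\psi(k/L)-\psi((k+1)/L)$ is then strictly decreasing in $L\in[k,k+1]$ and changes sign. This proves the claim about ties in Remark \ref{rem:ties}.

Assume \eqref{hyp}, and let $k_0\in\N$ be closest to $L$. For small $\delta$ we have $L\ge\frac12$, $|k_0/L-1|\le\sqrt{2\delta}$, and
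\[
L^2\big(p(L)-p(k_0)\big)=L\big(\psi(1)-\psi(k_0/L)\big)\le C\frac{(k_0-L)^2}{L}\le C\delta\le\frac{\varepsilon_0}2 .
\]
Thus every $\mu$ with $\cE(\mu)\ge p(k_0)-\varepsilon_0/(2L^2)$ satisfies \eqref{local} for one of the finitely many $N$ with $|N/L-1|\le2\eta$. It follows that $\max\cE=\max_\N p$. A maximizer has $X_N(\mu)=0$, so it is a regular $N$-gon. In particular, every optimal integer $k$ satisfies $|k/L-1|\le2\eta$. The monotonicity of $\psi$ then gives $k\in\{\lfloor L\rfloor,\lceil L\rceil\}$.

Suppose that the optimal $k$ is unique, and let constants depend on $\alpha$. If $p(k)-\cE(\mu)$ is small enough, then \eqref{local} forces $N=k$. We have
\[
\sum_{l\in\Z}G\big(k(\tfrac\theta{2\pi}+l)\big)\ge c(1-\cos k\theta),
\]
so $X_k(\mu)\ge cD_k(\mu)$, and \eqref{stab} follows for these $\mu$. For all other $\mu$ it follows from $D_k\le k$, after decreasing $c$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ground}(b)]
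Put $t=\cos\theta$ and $a=\cos\alpha$, so that $W=\frac12\log|2t-2a|$. If $a<0$, then $W$ has a strict global maximum on $[-1,1]$ at $t=1$, with positive slope there. So $W\le p(1)-c(1-t)$, which integrates to \eqref{stab} with $k=1$.

If $0<a\le\cos1<0.55$, let $b=\frac14\log\frac{1+a}{1-a}$. Then $0<b<0.31<\frac1{2(1+a)}$. The function $p(2)-bt-W$ vanishes at $t=\pm1$ and is convex on $[-1,a)$ and on $(a,1]$. Its slope is $\frac1{2(1+a)}-b>0$ at $t=-1$, and is negative at $t=1$. Hence $W\le p(2)-bt-c(1-t^2)$, which integrates to \eqref{stab} with $k=2$.
\end{proof}

\section{Proof of Theorems \ref{thm:prob} and \ref{thm:asymp}}\label{sec:laplace}

Assume \eqref{stab}. Constants may now depend on $\alpha$, $\beta$ and $\epsilon$. Write $D=D_k$, $r_n=n^{-\frac12+\epsilon}$, $d(x)=\dist(x,\frac{2\pi}k\Z)$, and
\[
F_n=\exp\Big(\frac{\beta n^2}2\big(\cE(\mu^{(n)})-p(k)\big)\Big).
\]
Applying \eqref{stab} to the uniform measure gives $p(k)>0$. In particular, $W$ is finite, and hence smooth, near the points $v_a$. The function $V$ is even, $\frac{2\pi}k$-periodic, smooth near $0$, and vanishes at $0$. For $\mu$ supported near the $v_a$,
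\begin{equation}\label{expand}
\cE(\mu)-p(k)=2\int V\,d\mu+\iint W(\theta-\theta')\,d(\mu-\sigma_k)(\theta)\,d(\mu-\sigma_k)(\theta').
\end{equation}

We record three facts. First, applying \eqref{stab} to $(1-t)\sigma_k+t\delta_x$ and letting $t\downarrow0$ gives
\begin{equation}\label{V}
V(x)\le-c\,d(x)^2 ,
\end{equation}
so $\lambda>0$.

Second, let $(\nu,S)\in H\times H$ and $\mu=\sum_a(\frac1k+t\nu_a)\delta_{v_a+tkS_a}$. By \eqref{expand}, $p(k)-\cE(\mu)=t^2\cQ(\nu,S)+o(t^2)$. Also $D(\mu)\ge t^2k^3|S|^2+o(t^2)$, and $D(\mu)=t^2k|\nu|^2$ if $S=0$. So \eqref{stab} shows that $\cQ$ is positive definite on $H\times H$.

Third, choose $\vartheta(\mu)$ such that $\hat\mu_k=|\hat\mu_k|e^{-ik\vartheta(\mu)}$. Rotate so that $\vartheta(\mu)=0$, and let $w_a$ be the mass of the cell $[v_a-\frac\pi k,v_a+\frac\pi k)$. Then
\begin{equation}\label{close}
\int d(\theta)^2d\mu\le CD(\mu),\qquad |w_a-\tfrac1k|\le C\sqrt{D(\mu)} .
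\end{equation}
Indeed, $\int(1-\cos k\theta)\,d\mu\le D(\mu)$ gives the first bound. Moving the mass of each cell to its center thus changes $\hat\mu_1,\dots,\hat\mu_{k-1}$ by $\bigO(\sqrt{D(\mu)})$, and discrete Fourier inversion gives the second. It follows that $|\int f\,d(\mu-\sigma_k)|\le C\|f\|_{C^1}\sqrt{D(\mu)}$ for periodic $f$.

\subsection{Proof of Theorem \ref{thm:prob}}

Fix labels $a_j$ with all $|\nu_a|\le1$, and let $|\theta_j-v_{a_j}|\le n^{-1/2}$ for all $j$. Then \eqref{expand} gives $F_n\ge e^{-Cn}$. Hence $\int F_n\ge(c/\sqrt n)^n$. On the other hand,
\[
n^2D(\mu^{(n)})\ge\sum_{j,l}\big(1-\cos k(\theta_j-\theta_l)\big)\ge n\min_l\sum_j\big(1-\cos k(\theta_j-\theta_l)\big).
\]
By \eqref{stab}, it follows that
\[
\int_{D(\mu^{(n)})>M_0/n}F_n\le e^{-cM_0n}\int e^{-cn^2D(\mu^{(n)})}\le e^{-cM_0n}\,2\pi n\,(C/\sqrt n)^{n-1}.
\]
For a large constant $M_0$, the event $\mathcal A=\{D(\mu^{(n)})\le M_0/n\}$ therefore has probability at least $1-e^{-n}$.

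Next we control each point separately. Choose a smooth function $\tilde W\ge W$, equal to $W$ near the $v_a$, such that $\tilde V=\tilde W*\sigma_k-p(k)$ still satisfies \eqref{V}. If $|q|<1$, take $\tilde W=W$. If $|q|=1$, truncate $W$ smoothly from below at a sufficiently negative level. Since $W\le\log2$, we then have $\tilde V\le-1$ wherever $\tilde V\ne V$.

Let $\mu'$ be the empirical measure of $\theta_2,\dots,\theta_n$. On $\mathcal A$ we have $D(\mu')\le C/n$ and $d(\vartheta(\mu')-\vartheta(\mu^{(n)}))\le C/n$. Condition on $\theta_2,\dots,\theta_n$ with $D(\mu')\le C/n$, and rotate so that $\vartheta(\mu')=0$. The conditional density of $\theta_1$ is proportional to $\exp(\beta\sum_{j\ge2}W(\theta_1-\theta_j))$. By the estimate following \eqref{close}, applied to translates of $\tilde W'$,
\[
\beta\sum_{j\ge2}\tilde W(v_a+x-\theta_j)=B_a+\beta(n-1)\tilde V(x)+\bigO(\sqrt n\,|x|),\qquad|x|\le\tfrac\pi k,
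\]
where $B_a$ does not depend on $x$. So the part $|x|>r_n/4$ of this cell has unnormalized mass at most $e^{B_a-cn^{2\epsilon}}$.

For $|x|\le n^{-1/2}$, the term $(\tilde W-W)(v_a+x-\theta_j)$ vanishes unless $d(\theta_j)\ge c$. By \eqref{close}, this leaves $\bigO(1)$ indices $j$. Each of these terms has average $\bigO(\log n)$ over $|x|\le n^{-1/2}$. By Jensen's inequality, the cell has unnormalized mass at least $e^{B_a}n^{-C}$. Thus the conditional probability that $d(\theta_1)>r_n/4$ is at most $n^Ce^{-cn^{2\epsilon}}$.

By a union bound, with probability at least $1-e^{-cn^{2\epsilon}}$ the event $\mathcal A$ holds and $d(\theta_j-\vartheta(\mu^{(n)}))\le r_n/2$ for all $j$. Absorbing the mean displacement into the phase gives \eqref{rep}. \qed

\medskip
By \eqref{close}, the same probability bound holds for the event
\[
\Omega_n=\Big\{\eqref{rep}\text{ holds},\quad \sum_jx_j^2\le M,\quad|\nu|\le M\sqrt n\Big\},
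\]
where $M>1/(\beta\lambda)$ is a large constant.

\subsection{Proof of Theorem \ref{thm:asymp}}

It suffices to integrate over $\Omega_n$. Fix the labels $a_j$ and write $x_j=S_{a_j}/n_{a_j}+z_j$. The vector $z$ ranges over the subspace of dimension $n-k$ in which each cluster has sum zero. We have
\begin{equation}\label{jac}
\sum_jx_j^2=\sum_a\frac{S_a^2}{n_a}+|z|^2,\qquad \prod_jd\theta_j=\frac n{\sqrt k}\prod_an_a^{-1/2}\;d\varphi\,dS\,dz .
\end{equation}
For the Jacobian, passing to $z$ and the $k$ cluster sums gives $\prod_an_a^{-1/2}$, and the map $(\varphi,S)\mapsto(n_a\varphi+S_a)_a$ gives $n/\sqrt k$. On $\Omega_n$ we have $n_a=\frac nk(1+\bigO(n^{-1/2}))$, $S_a^2\le Mn_a$ and $|z_j|\le2r_n$.

The function $F_n$ does not depend on $\varphi$, so set $\varphi=0$. Split the distribution $n(\mu^{(n)}-\sigma_k)$ as $\Delta_1+\Delta_2$, where
\begin{align*}
\Delta_1(f)&=\sum_a\big(\nu_af(v_a)+S_af'(v_a)\big),\\
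\Delta_2(f)&=\frac12\sum_aT_af''(v_a)+\bigO(r_n\|f'''\|_\infty),\qquad T_a=\sum_{j:a_j=a}x_j^2 .
\end{align*}
Let $[\Delta,\Delta']$ denote $\Delta\otimes\Delta'$ applied to $\tilde W(\theta-\theta')$. Then $[\Delta_1,\Delta_1]=k\lambda|S|^2-\cQ(\nu,S)$. By \eqref{expand} and \eqref{jac},
\[
\log F_n=-\frac{\beta\lambda n}2|z|^2-\frac\beta2\cQ(\nu,S)+R_n,
\]
where
\[
R_n=\frac{\beta\lambda}2\sum_a\Big(k-\frac n{n_a}\Big)S_a^2+\beta n\sum_j\Big(V(x_j)+\frac\lambda2x_j^2\Big)+\beta[\Delta_1,\Delta_2]+\frac\beta2[\Delta_2,\Delta_2].
\]
Since $V$ is even, $V(x)+\frac\lambda2x^2=\frac{\lambda_4}{24}x^4+\bigO(x^6)$. Also $n\sum_jx_j^4\le8n\sum_jz_j^4+C$ on $\Omega_n$. Hence
\begin{equation}\label{R}
R_n\le C\Big(1+|\nu|+|S|+n\sum_jz_j^4\Big)\qquad\text{on }\Omega_n .
\end{equation}

Regard $z$ as a Gaussian vector with density proportional to $e^{-\beta\lambda n|z|^2/2}$. For every fixed $s>0$, uniformly in $n$ and $|\nu|\le M\sqrt n$,
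\begin{equation}\label{UI}
\mathbb E_z\Big[e^{sn\sum_jz_j^4};\ \max_j|z_j|\le2r_n\Big]\le C_s .
\end{equation}
To see this, write $z_j=\zeta_j-\bar\zeta_{a_j}$, where the $\zeta_j$ are independent centered Gaussians of variance $(\beta\lambda n)^{-1}$ and $\bar\zeta_a$ are their cluster means. The event $\max_a|\bar\zeta_a|\le1/n$ is independent of $z$ and has probability at least $c$. So the left side of \eqref{UI} is at most $C\,\mathbb E[e^{8sn\zeta_1^4};|\zeta_1|\le3r_n]^n$. Since $nr_n^4\le1$, this is at most $C(1+C_s/n)^n$.

Now fix a residue class of $n$ and a pair $(\nu,S)\in H_n\times H$. Under the Gaussian law of $z$, the event $\Omega_n$ has probability tending to one. Moreover, in probability,
\begin{equation}\label{LLN}
T_a\to\frac1{k\beta\lambda},\qquad n\sum_jx_j^4\to\frac3{\beta^2\lambda^2}.
\end{equation}
Near the vertices, $\sum_bW''(\cdot-v_b)=kV''$. Since $\sum_a\nu_a=0$ and $V'''(0)=0$, we get
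\[
[\Delta_1,\Delta_2]\to\frac{\Delta_1(V'')}{2\beta\lambda}=0,\qquad[\Delta_2,\Delta_2]\to\frac{\lambda_4}{4\beta^2\lambda^2}.
\]
The second and fourth terms of $R_n$ thus both tend to $\lambda_4/(8\beta\lambda^2)$, and the other two tend to $0$. By \eqref{R} and \eqref{UI}, the variables $e^{R_n}1_{\Omega_n}$ are bounded in $L^2$. Therefore
\[
\mathbb E_z[e^{R_n}1_{\Omega_n}]\to e^{\lambda_4/(4\beta\lambda^2)},
\]
and these expectations are at most $Ce^{C(|\nu|+|S|)}$, uniformly in $n$ and $(\nu,S)$.

By Stirling's formula, the number of labelings with given $\nu$ is $(1+o(1))k^{n+\frac k2}(2\pi n)^{-\frac{k-1}2}$ for fixed $\nu$. The same expression is an upper bound uniformly in $\nu$. As $\cQ$ is positive definite, dominated convergence gives
\[
\int_{\Omega_n}F_n=(1+o(1))\,\frac{2\pi}k\cdot\frac{k^{n+\frac k2}}{(2\pi n)^{\frac{k-1}2}}\cdot\frac n{\sqrt k}\Big(\frac kn\Big)^{\frac k2}\cdot\Big(\frac{2\pi}{\beta\lambda n}\Big)^{\frac{n-k}2}e^{\frac{\lambda_4}{4\beta\lambda^2}}\,\Theta_n .
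\]
With \eqref{gibbs}, this is (a). Inserting a bounded continuous function of $(\varphi,\nu,S)$ in the integral gives (b). Inserting the indicator of $\{|T_a-(k\beta\lambda)^{-1}|>s\}$ shows that the first limit in \eqref{LLN} also holds in probability under \eqref{process}. Part (c) now follows from Taylor's formula, because $g''$ is uniformly continuous, $\max_j|x_j|\le r_n$ and $\sum_jx_j^2\le M$. \qed

\section{Proof of Theorem \ref{thm:meso}}\label{sec:meso}

Here $y_*$ is fixed, $L=2y_*/\alpha_n\to\infty$ and $L/n\to0$. We first show that
\begin{equation}\label{meanenergy}
L\,\mathbb E\big[p(L)-\cE(\mu^{(n)})\big]\to0 .
\end{equation}
Let $\operatorname{Ent}$ denote relative entropy with respect to the uniform probability measure on $(-\pi,\pi]^n$. The law \eqref{process} maximizes $\frac{\beta n^2}2\mathbb E_{\mathbb Q}[\cE(\mu^{(n)})]-\operatorname{Ent}(\mathbb Q)$ over all laws $\mathbb Q$. Since $\operatorname{Ent}\ge0$,
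\begin{equation}\label{variational}
\mathbb E[\cE(\mu^{(n)})]\ge\mathbb E_{\mathbb Q}[\cE(\mu^{(n)})]-\frac2{\beta n^2}\operatorname{Ent}(\mathbb Q).
\end{equation}

Fix $r\in(0,1)$, put $k=\lfloor L\rfloor$, and let $d\rho=\frac{1-r^2}{|1-re^{ik\theta}|^2}\frac{d\theta}{2\pi}$. By \eqref{Wfourier}, $\cE(\rho)=\frac1k\log|1-r^2q^k|$. Cut the circle into $n$ arcs of $\rho$-mass $1/n$, and let $\rho_1,\dots,\rho_n$ be the normalized restrictions of $\rho$ to them. Each arc has length at most $C_r/n$. Let $\mathbb Q$ be the law of independent samples from $\rho_1,\dots,\rho_n$, listed in uniformly random order. Its density is at most $\frac{n^n}{n!}(\frac{1+r}{1-r})^n$, so $\operatorname{Ent}(\mathbb Q)\le C_rn$.

We have $W(\theta)\le W(0)+\log(1+|\theta|/|1-q|)$ and $n|1-q|\to\infty$. Hence $\cE(\rho_j)\le W(0)+1$ for large $n$, and
\[
\mathbb E_{\mathbb Q}[\cE(\mu^{(n)})]=\cE(\rho)+\frac1{n^2}\sum_j\big(W(0)-\cE(\rho_j)\big)\ge\cE(\rho)-\frac1n .
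\]
Insert this in \eqref{variational} and multiply by $L$. Since $q^k\to e^{2iy_*}$ and $L/n\to0$, the upper limit of the left side of \eqref{meanenergy} is at most
\[
\log|1-e^{2iy_*}|-\log|1-r^2e^{2iy_*}| .
\]
This tends to $0$ as $r\uparrow1$. As $\cE\le p(L)$, \eqref{meanenergy} follows.

The random measure in the theorem is $\xi_n=\xi_{\mu^{(n)},L}$. Since \eqref{process} is rotation invariant, $\xi_n$ is stationary with intensity one. So $\mathbb E[A(\xi_n)]=\pi$. By stationarity, \eqref{sob}, \eqref{key} and \eqref{meanenergy},
\[
\mathbb E[Y(\xi_n)]=\frac\pi L\,\mathbb E\Big[\langle G\rangle+\int_0^L(\phi*\xi_n-1)^2dx\Big]\le\frac CL\,\mathbb E[X_L(\mu^{(n)})]\to0 .
\]
By Lemma \ref{lem:compact} and Markov's inequality, $\xi_n$ lies in any given vague neighborhood of the compact set of combs with probability tending to one. The laws of $\xi_n$ are tight, and every limit is a stationary law carried by the combs. The only such law is that of $\sum_l\delta_{U+l}$ with $U$ uniform on $[0,1)$. \qed

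\end{document}
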